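# STABLE BLOW-UP OF THE SHRINKING DIMER DYNAMICS AND A SHARP THRESHOLD FOR ITS GLOBAL EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotation step of the shrinking dimer dynamics (SDD) is a descent method for the curvature along the dimer. We show that in infinite dimensions it can nevertheless drive the dimer into infinitely stiff directions in finite time. We consider energies whose quadratic part is bounded below and has compact resolvent, and whose nonlinear part has relative order $\theta\in[0,1)$. The SDD exists for all time if $\theta\le 1/2$, or if the spectral gaps $\lambda_{k+1}-\lambda_k$ are not $O(\lambda_k^\theta)$. In every other case, provided the eigenvalues grow at least like a power of $k$, we construct a smooth energy with globally Lipschitz gradient and Hessian for which the SDD blows up from an open set of initial data. The energy is nonlocal and depends on the ratio of the relaxation constants. It works for every rotating center and every shrinking law with a given bound on the length, and also for the gentlest ascent dynamics. In the blow-up, the orientation escapes to infinite frequency and the center escapes to infinity. Under the same spectral assumptions, the construction shows that our growth bounds for $\theta\le1/2$ are sharp.

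**Key words.** saddle point search, shrinking dimer dynamics, gentlest ascent dynamics, global existence, stable blow-up, backward uniqueness

**AMS subject classifications.** 35B44, 35K90, 37L15, 37N30, 65P99

## 1. Introduction.

Transition states of continuum models, such as critical nuclei, are saddle points of energies on function spaces. They are often computed by the dimer method [6] or the gentlest ascent dynamics (GAD) [3]. Both move a point uphill along one direction and downhill along all others, while turning that direction toward the softest mode of the Hessian.

Zhang and Du [14] formulated the dimer method as a dynamic system, the shrinking dimer dynamics (SDD), in a triple of Hilbert spaces $\mathcal H\subset\mathcal L\subset\mathcal H^*$. They took the gradient and the Hessian to be globally Lipschitz, and assumed well-posedness in $L^2(0,T;\mathcal H)\cap H^1(0,T;\mathcal H^*)$ for every $T$. Later work treats the finite-dimensional system [15], a preconditioned dimer method in Hilbert space [5], and local stability in Hilbert space [10]. The parabolic form of saddle dynamics has been analyzed for semilinear elliptic problems [16, 17], whose nonlinearity contains no derivatives. Levitt and Ortner [9] showed, in finite dimensions, that the dynamics with instantaneous rotation can cease to exist at an eigenvalue crossing, while the GAD circles around the crossing instead.

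In this paper, we ask whether the dimer can turn the wrong way forever. With the center held fixed, the rotation lowers the curvature along the dimer. Can the motion of the center make the dimer pass from each mode to a stiffer one, and run through the whole spectrum in finite time?

The answer depends on the order $\theta$ of the nonlinearity relative to the quadratic part of the energy. For $\theta\le1/2$, the SDD always exists globally (Theorem 2.2). This range includes Cahn–Hilliard and thin film energies with Lipschitz forces, which lie exactly at the endpoint. For $\theta>1/2$, unless the spectrum has large gaps, and under a Weyl-type lower bound on the eigenvalues, there are smooth energies for which an open set of dimers blows up (Theorem 3.1). The Lipschitz conditions of [14] therefore do not imply well-posedness. When the quadratic part is a shifted periodic Laplacian, the blow-up can occur for an arbitrarily small perturbation of a quadratic index-1 saddle. With a different energy, it occurs for searches started next to a minimum along its softest mode.

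The orientation is a normalized solution of a linear parabolic equation, and the SDD breaks down exactly when that solution vanishes. Our positive results accordingly use two known tools: logarithmic convexity [1, 2] and the cone condition from the theory of inertial manifolds [11]. Linear counterexamples to backward uniqueness, or to exponential lower bounds, are due to Miller [13], Meshkov [12], and Eden, Kalantarov, and Zelik [4], among others; see also [8]. From [4] we borrow the step of equalizing two eigenvalues and then rotating one mode into the other.

In those examples the coefficients are prescribed in time or come from a nongradient force. Here they must be the Hessian of a single energy along the path that the dimer itself chooses. The main difficulty is stability, since the rotation amplifies every error in a soft mode at a rate that tends to infinity. We overcome it by using the third derivative of the energy as a feedback, which moves all such errors into very stiff modes, where they decay.

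Section 2 contains the formulation and the global existence results. The blow-up is constructed in section 3. Applications are given in section 4, and conclusions in section 5.

## 2. The SDD in Hilbert space.

We first fix the class of energies, and then reduce global existence to a lower bound for a linear equation.

### 2.1. Formulation.

Let $\mathcal L$ be an infinite-dimensional real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A$ be self-adjoint and bounded below with compact resolvent. Denote its eigenvalues by $\lambda_1\le\lambda_2\le\cdots$ and an orthonormal eigenbasis by $\{e_k\}$. Fix $c_0\ge0$ with $B=A+c_0\ge1$, and let $\mathcal H^s$ be the Hilbert scale with norms $\|y\|_s=\|B^{s/2}y\|$. Put $\mathcal H=\mathcal H^1$ and $\mathcal S=\{v\in\mathcal H:\|v\|=1\}$.

For $\theta\in[0,1)$, we say that the energy
$$E(x)=\tfrac12\langle Ax,x\rangle+N(x)$$
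has *order* $\theta$ if $N\in C^1(\mathcal H^\theta)$ and, for some $\kappa$,
$$\|\nabla N(x)-\nabla N(y)\|_{-\theta}\le\kappa\|x-y\|_\theta. \tag{2.1}$$
The spectral gaps are measured by
$$\rho_\theta=\limsup_{k\to\infty}\frac{\lambda_{k+1}-\lambda_k}{\lambda_k^\theta}.$$

A dimer with center $x$, orientation $v$, and length $l$ has endpoints $x_1=x+(\alpha-1)lv$ and $x_2=x+(\alpha-2)lv$, where $\alpha\in[1,2]$. Set
$$N_\alpha=(2-\alpha)\nabla N(x_1)+(\alpha-1)\nabla N(x_2),\qquad G=\frac{\nabla N(x_1)-\nabla N(x_2)}{l}.$$
With $\mathcal Q_v=I-2v\otimes v$, $\mathcal P_v=I-v\otimes v$, and $\mu_1,\mu_2>0$, the SDD of [14] reads
$$\mu_1\dot x=-\mathcal Q_v(Ax+N_\alpha),\qquad \mu_2\dot v=-\mathcal P_v(Av+G), \tag{2.2}$$
with initial data $(x_0,v_0)\in\mathcal H\times\mathcal S$.

In [14] the length solves a separate equation $\mu_3\dot l=-\Gamma'(l)$. We allow any locally Lipschitz function $l:[0,\infty)\to(0,l_0]$. When $N$ is smooth with bounded second and third derivatives, we also allow the value $l=0$, with $G=D^2N(x)v$. The choice $l\equiv0$ gives the GAD.

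We use the following standard result [7, Chapter 3]. Suppose $\mathbf A$ is sectorial in $X$, $\beta<1$, and $\mathbf f:[0,\infty)\times X^\beta\to X$ is Lipschitz on bounded sets. Then $\dot Z+\mathbf AZ=\mathbf f(t,Z)$ has a unique maximal solution in $C([0,T_{\max});X^\beta)$. It depends continuously on the data, and for $t>0$ it is $C^1$ in $X$ and continuous in $X^1$. If $T_{\max}<\infty$, it is unbounded in $X^\beta$.

This applies to (2.2) with $X=\mathcal H^{-\theta}\times\mathcal H^{-\theta}$ and $\beta=(1+\theta)/2$, so that $X^\beta=\mathcal H\times\mathcal H$. With $R=\langle Av+G,v\rangle$ we have $\mu_2\frac{d}{dt}\|v\|^2=2R(\|v\|^2-1)$, so $v$ stays in $\mathcal S$. On every $[0,T]$ with $T<T_{\max}$, the solution lies in the class considered in [14].

### 2.2. Global existence.

Define
$$J(t)=\int_0^t\|v\|_1^2\,ds,\qquad w(t)=v(t)\exp\Big(-\frac1{\mu_2}\int_0^t(R+c_0)\,ds\Big).$$
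By (2.1), $\|G\|_{-\theta}\le\kappa\|v\|_\theta$. Hence
$$\mu_2\dot w+Bw=f,\qquad\|f\|_{-\theta}\le\kappa\|w\|_\theta. \tag{2.3}$$
Also $R+c_0=\|v\|_1^2+\langle G,v\rangle$, and $|\langle G,v\rangle|\le\kappa\|v\|_1^{2\theta}\le\frac12\|v\|_1^2+C$. Therefore
$$\tfrac12J(t)-Ct\le-\mu_2\log\|w(t)\|\le\tfrac32J(t)+Ct. \tag{2.4}$$

**LEMMA 2.1.** *If $T_{\max}<\infty$, then $J(T_{\max})=\infty$; equivalently, $w(t)\to0$ in $\mathcal L$ as $t\to T_{\max}$.*

*Proof.* Suppose that $J(T_{\max})<\infty$. Then $\|w\|$ is bounded below by (2.4). The semigroup $e^{-tB}$ maps $\mathcal H^{-\theta}$ to $\mathcal H$ with norm at most $Ct^{-(1+\theta)/2}$. So (2.3) and the singular Gronwall inequality [7, Lemma 7.1.1] bound $\|w\|_1$ on $[0,T_{\max})$, and hence bound $\|v\|_1$.

The first equation of (2.2) then gives $\|\mu_1\dot x+Bx\|_{-\theta}\le C(1+\|x\|_1)$. The same argument bounds $\|x\|_1$, which is a contradiction. ∎

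**THEOREM 2.2.** *Let $E$ have order $\theta$. In each of the following cases $T_{\max}=\infty$ for all initial data, and the stated bound holds with a constant depending on the data.*

1. *If $\rho_\theta=\infty$, then $J(t)\le C(1+t)$.*
2. *If $\theta<1/2$, then $J(t)\le C(1+t)^{1+1/(1-2\theta)}$.*
3. *If $\theta=1/2$, then $J(t)\le Ce^{Ct}$.*

*Proof.* By (2.4) and Lemma 2.1, it suffices to bound $\|w\|$ from below.

Suppose first that $\rho_\theta=\infty$. Write $b_k=\lambda_k+c_0$. There are arbitrarily large $k$ with
$$b_{k+1}-\kappa b_{k+1}^\theta\ge b_k+\kappa b_k^\theta=:\gamma .$$
Split $w=w_-+w_+$ into the first $k$ modes and the rest, and put $V=\|w_-\|^2-\|w_+\|^2$. Take $k$ so large that $V(0)>0$ and that $b-\kappa b^\theta$ is increasing for $b\ge b_{k+1}$. Since $|\langle f,w_--w_+\rangle|\le\kappa\|w\|_\theta^2$,
$$\tfrac{\mu_2}{2}\dot V\ge\big(\|w_+\|_1^2-\kappa\|w_+\|_\theta^2\big)-\big(\|w_-\|_1^2+\kappa\|w_-\|_\theta^2\big)\ge-\gamma V.$$
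Thus $\|w(t)\|^2\ge V(0)e^{-2\gamma t/\mu_2}$, which proves the first case.

Now let $\theta\le1/2$. Put $y=B^{-\theta/2}w$ and $\Lambda=\|y\|_1^2/\|y\|^2\ge1$. Then $\mu_2\dot y+By=q$, and by interpolation $\|q\|\le\kappa\|y\|_{2\theta}\le\kappa\Lambda^\theta\|y\|$. Hence
$$\mu_2\dot\Lambda=\frac{-2\|(B-\Lambda)y\|^2+2\langle q,(B-\Lambda)y\rangle}{\|y\|^2}\le\frac{\kappa^2}{2}\Lambda^{2\theta}.$$
So $\Lambda\le C(1+t)^{1/(1-2\theta)}$ if $\theta<1/2$, and $\Lambda\le Ce^{Ct}$ if $\theta=1/2$. Finally, $\mu_2\frac{d}{dt}\log\|y\|\ge-(1+\kappa)\Lambda$ and $\|w\|\ge\|y\|$. Integration gives the other two cases. ∎

## 3. Stable escape of the dimer orientation.

We now show that Theorem 2.2 cannot be improved. We assume that
$$\liminf_{k\to\infty}\frac{\log\lambda_k}{\log k}>0, \tag{3.1}$$
as Weyl's law guarantees for the usual elliptic operators on bounded domains. The norm of a multilinear form on $\mathcal H^\theta$ is denoted by $\|\cdot\|_*$. The symbol $\asymp$ means that the ratio is bounded above and below by positive constants.

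**THEOREM 3.1.** *Let $\theta\in[0,1)$, assume (3.1) and $\rho_\theta<\infty$, and fix $\mu_1,\mu_2,l_0>0$. There exist a function $N\in C^\infty(\mathcal H^\theta)$, which vanishes near $0$ and has bounded derivatives of every order at least two, and a nonempty open set $\mathcal U\subset\mathcal H\times\mathcal S$ with the following property.*

*For every $\alpha\in[1,2]$, every locally Lipschitz $l:[0,\infty)\to[0,l_0]$, and all initial data in $\mathcal U$, the solution of (2.2) satisfies $\|x(t)\|_1\to\infty$ and $v(t)\rightharpoonup0$ in $\mathcal L$ as $t\to T_{\max}$. Moreover:*

1. *if $\theta<1/2$, then $T_{\max}=\infty$ and $\|v(t)\|_1^2\asymp(1+t)^{1/(1-2\theta)}$;*
2. *if $\theta=1/2$, then $T_{\max}=\infty$ and $ce^{ct}\le\|v(t)\|_1^2\le Ce^{Ct}$ for some $c,C>0$;*
3. *if $\theta>1/2$, then $T_{\max}<\infty$ and $\|v(t)\|_1^2\asymp(T_{\max}-t)^{-1/(2\theta-1)}$.*

*In addition, either one of the following can be arranged.*

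(a) *If $\rho_\theta=0$ and $\eta>0$ is given, then $\|D^2N\|_*\le\eta$ and $\|D^3N\|_*\le\eta$ everywhere.*

(b) *If $\lambda_1>0$, then $\mathcal U$ contains every $(x_0,e_1)$ with $\|x_0\|_1\le1$ and $\langle x_0,e_1\rangle>0$.*

The proof occupies the rest of this section. We prescribe a trajectory, find an energy for which it solves the GAD, and add a cubic term that makes it stable. We then show that nearby solutions of the SDD follow it. By rescaling time, we take $\mu_1=1$ and write $\mu=\mu_2$.

### 3.1. A reference trajectory.

Choose an eigenvalue $\nu_0>0$ and a number $\rho>0$ such that $\lambda_{k+1}-\lambda_k\le\rho\lambda_k^\theta$ whenever $\lambda_k\ge\nu_0$. Any positive eigenvalue can serve as $\nu_0$ if $\rho$ is large. If $\rho_\theta=0$, any $\rho$ can be used if $\nu_0$ is large.

Let $\nu_{j+1}$ be the smallest eigenvalue that is at least $\nu_j+\rho\nu_j^\theta$, and let $f_j\in\{e_k\}$ belong to $\nu_j$. Then
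$$\rho\nu_j^\theta\le d_j:=\nu_{j+1}-\nu_j\le2\rho\nu_{j+1}^\theta,\qquad \nu_j\to\infty,\qquad\nu_{j+1}/\nu_j\to1. \tag{3.2}$$
For a small $\varepsilon>0$, set
$$T_j=\varepsilon^{-1}\nu_j^{-\theta},\qquad a_j=\nu_jT_j=\varepsilon^{-1}\nu_j^{1-\theta},\qquad t_j=\sum_{i<j}T_i.$$
We call $[t_j,t_{j+1}]$ *stage $j$*. Within a stage we drop the index from $\nu,d,T,a$.

Three parameters will be chosen, in this order: a large cutoff $L$, a small $\varepsilon$, and a large initial force $p_0$. Until the last step of the proof, constants are independent of $j$, $\varepsilon$, and $p_0$. Those of sections 3.1 and 3.2 are also independent of $L$. Note that $1/a_j\le C\varepsilon$. Also, any fixed expression $C\nu_j^Ca_j^C$ is at most $e^{a_j}$ for all $j$ once $\varepsilon$ is small.

In stage $j$ the orientation turns from $f_j$ to $f_{j+1}$:
$$\bar v=\cos\varphi\,f_j+\sin\varphi\,f_{j+1},\qquad n=-\sin\varphi\,f_j+\cos\varphi\,f_{j+1}.$$
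Let $t^*$ be the midpoint of the stage. Choose a smooth $\zeta\ge0$, supported in the middle half of the stage, such that
$$\zeta(t)=e^{-2\nu(t-t^*)}\ \text{ on }[t^*,t^*+1/\nu],\qquad\int\nu\zeta\,dt\asymp a,\qquad|\zeta^{(k)}|\le C_k\nu^k\quad(k\ge0).$$
One obtains $\zeta$ by modifying a plateau function on an interval of length $3/\nu$. Put $z=z_0\zeta$ and define $\varphi$ by
$$(1+\mu)(1+z^2)\dot\varphi=\dot z+2\nu z,\qquad\varphi(t_j)=0. \tag{3.3}$$
Since $z$ vanishes at both ends of the stage, $(1+\mu)\varphi(t_{j+1})=\int2\nu z/(1+z^2)\,dt$. By the intermediate value theorem, some $z_0\asymp1/a$ gives $\varphi(t_{j+1})=\pi/2$. Then
$$|z^{(k)}|\le C_k\nu^k/a,\qquad|\varphi^{(k+1)}|\le C_k\nu^{k+1}/a\qquad(k\ge0).$$
On $[t^*,t^*+1/\nu]$ we have $\dot\varphi=0$, $\dot z=-2\nu z$, and $z\asymp1/a$.

Let $\chi$ be a smooth function with values in $[0,1]$ and $|\chi^{(k)}|\le C_kT^{-k}$. We require $\chi=1$ on the middle half of the stage and $\chi=0$ on its first and last eighths. Define
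$$M=-d\,\chi\,f_{j+1}\otimes f_{j+1}-\mu\dot\varphi\,(\bar v\otimes n+n\otimes\bar v),\qquad H=A+M,\qquad h=\langle H\bar v,\bar v\rangle.$$
Then $h\in[\nu_j,\nu_{j+1}]$. By (3.2) and the identity $\nu/a=\varepsilon\nu^\theta$,
$$\|M\|_*\le2\rho+C\varepsilon,\qquad\|M^{(k)}\|_*\le C_k\varepsilon\nu^k\quad(k\ge1). \tag{3.4}$$
Finally, define $p$, the gradient $g$, the velocity $u$, and the center $\bar x$ by
$$\frac{\dot p}{p}=h-(1+\mu)z\dot\varphi,\qquad p(0)=p_0,$$
$$g=p(\bar v-zn),\qquad u=p(\bar v+zn),\qquad\bar x(t)=\frac{p_0}{\nu_0}f_0+\int_0^tu\,ds.$$
The functions $\bar v,M,h,p,g,u$ are smooth across the junctions of the stages. We write $\bar Z=(\bar x,\bar v)$ and $p_j=p(t_j)$.

**LEMMA 3.2.** *We have*
$$\dot{\bar x}=-\mathcal Q_{\bar v}g,\qquad\mu\dot{\bar v}=-\mathcal P_{\bar v}H\bar v,\qquad\dot g=H\dot{\bar x}. \tag{3.5}$$
*For small $\varepsilon$, the function $r=\|\bar x\|_\theta$ satisfies*
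$$r\asymp\nu^{\theta/2-1}p,\qquad\nu/2\le\dot r/r,\ \dot p/p\le C\nu,\qquad\|\bar x^{(k)}\|_\theta\le C_k\nu^kr. \tag{3.6}$$

*Proof.* Outside the middle half of the stage, $z=\dot\varphi=0$ and $H\bar v=h\bar v$, so (3.5) is immediate.

In the middle half, $H\bar v=\nu\bar v-\mu\dot\varphi n$ and $Hn=\nu n-\mu\dot\varphi\bar v$. The first two equations of (3.5) follow at once. The $\bar v$ and $n$ components of the third are
$$\dot p/p+z\dot\varphi=\nu-\mu z\dot\varphi,\qquad-z\dot p/p+\dot\varphi-\dot z=\nu z-\mu\dot\varphi.$$
These hold by the definition of $p$ and by (3.3).

On the plane spanned by $f_j$ and $f_{j+1}$, we have $\|\cdot\|_\theta\asymp\nu^{\theta/2}\|\cdot\|$. The bounds on $z$ and $\varphi$, together with $|\dot h|\le C\nu^2/a$, give
$$\Big\|\frac{d}{dt}\frac uh-u\Big\|_\theta\le C\varepsilon\|u\|_\theta.$$
Hence $\frac{d}{dt}\|u/h\|_\theta=(1+O(\varepsilon))\|u\|_\theta$. Since $\bar x-u/h$ vanishes at $t=0$, integration yields $\|\bar x-u/h\|_\theta\le C\varepsilon\|u/h\|_\theta$. This gives $r\asymp\nu^{\theta/2-1}p$ and $\dot r/r=(1+O(\varepsilon))h$. The remaining bounds follow by differentiating the definitions. ∎

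By (3.6), $p_j\ge p_0\exp(\frac12\sum_{i<j}a_i)$. Since $a_{j+1}/a_j\to1$, we have $a_j=o(\sum_{i<j}a_i)$. Thus, for each fixed $C$ and $\varepsilon$,
$$\sup_j\frac{e^{Ca_j}}{p_j}\ \text{ is finite and tends to }0\text{ as }p_0\to\infty. \tag{3.7}$$

### 3.2. Realization by an energy.

The function $r$ increases to infinity, so the norm of $x$ can serve as a clock. For $\|x\|_\theta\ge r(0)$, define $t(x)$ by $r(t(x))=\|x\|_\theta$. We say that $x$ lies in *shell $j$* if $t(x)$ lies in stage $j$. There, with $r=\|x\|_\theta$, (3.6) gives
$$\|D^kt(x)\|_*\le C_k\nu^{-1}r^{-k}\qquad(k\ge1). \tag{3.8}$$
Set
$$\Psi(t,x)=\frac12\int_0^t\big\langle\dot M(s)(x-\bar x(s)),\,x-\bar x(s)\big\rangle\,ds,\qquad N_0(x)=\Psi(t(x),x),$$
and let $N_0=0$ for $\|x\|_\theta\le r(0)$. Then $N_0$ is smooth and vanishes for $\|x\|_\theta\le r(T_0/8)$.

**LEMMA 3.3.** *The curve $\bar Z$ solves the GAD for the energy with $N=N_0$, and the gradient and Hessian at $\bar x(t)$ are $g(t)$ and $H(t)$. Moreover,*
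$$\|D^2N_0\|_*\le2\rho+C\varepsilon,\qquad\|D^kN_0\|_*\le C_k\varepsilon r^{2-k}\quad(k\ge3).$$
*In stage $j$, the form $D^3N_0(\bar x(t))$ depends only on the components of its arguments in $V_j=\operatorname{span}\{f_0,\dots,f_{j+1}\}$. It vanishes on any interval where $M$ is constant.*

*Proof.* The function $\Psi$ is quadratic in $x$, with $D_x^2\Psi=M(t)$. Integration by parts gives $D_x\Psi(t,\bar x(t))=\int_0^tM\dot{\bar x}\,ds$. Furthermore,
$$\partial_t\Psi=\tfrac12\langle\dot M(t)(x-\bar x(t)),\,x-\bar x(t)\rangle$$
vanishes to second order on the curve $x=\bar x(t)$. Hence $\nabla N_0(\bar x)=\int_0^tM\dot{\bar x}\,ds$ and $D^2N_0(\bar x)=M$. By (3.5) and $g(0)=A\bar x(0)$, the gradient of the energy at $\bar x$ is $g$. So (3.5) is the GAD.

For $i\ge1$ and $\|x\|_\theta=r(t)$, (3.4) and (3.6) give $\|\partial_t^iD_x^m\Psi\|_*\le C\varepsilon\nu^ir^{2-m}$. The stated bounds follow from (3.8) and the chain rule.

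Let $x'$ be the orthogonal projection of $x$ on $V_j$. In stage $j$ we have $\Psi(t,x)=\Psi(t,x')$, while $t(x)-t(x')$ is of second order in $x-x'$. Since $\partial_t\Psi$ vanishes to second order on the curve,
$$N_0(x)-N_0(x')=O(\|x-\bar x(t)\|_\theta^4)$$
near $\bar x(t)$. This proves the claim about $V_j$. Where $M$ is constant, $\Psi$ does not depend on $t$, so $N_0$ is quadratic. ∎

### 3.3. A stabilizing cubic term.

We shall take $N=N_0+N_1$, where $N_1$ and its first two derivatives vanish on the curve $\bar x$. Then $\bar Z$ remains a solution of the GAD. The linearized equations for a perturbation $(\xi,\omega)$ are
$$\begin{aligned}
\dot\xi&=-\mathcal Q_{\bar v}H\xi+2p\,\omega+2\langle g,\omega\rangle\bar v,\\
\mu\dot\omega&=-(H-h)\omega+2\langle H\bar v,\omega\rangle\bar v-\mathcal P_{\bar v}D^3N(\bar x)[\bar v,\xi,\cdot].
\end{aligned} \tag{3.9}$$
One solution is $\dot{\bar Z}$. We call a perturbation *tangent* if $\omega\perp\bar v$; this property is preserved by (3.9).

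Take $L\ge2\sup_j\nu_{j+1}/\nu_j$. In stage $j$, let $m$ be the number of eigenvalues not exceeding $L\nu$. We call $e_1,\dots,e_m$ the *low* modes and all others the *high* modes. The high modes $e_{m+1},\dots,e_{3m}$ are called *registers*.

The choice of $\rho$ implies $\lambda_k\le Ck^{1/(1-\theta)}$. Together with (3.1), this gives $m\le C\nu^C$ and $\lambda_{3m}\le C\nu^C$. Define
$$\delta=\frac1{4(\lambda_{3m}+c_0)},\qquad W=[t^*,t^*+4\delta]\subset[t^*,t^*+1/\nu],\qquad p^*=p(t^*).$$

On the *window* $W$, both $\bar v$ and $H$ are constant, $H$ equals $\nu I$ on $\operatorname{span}\{\bar v,n\}$, and $D^3N_0(\bar x)=0$. Let
$$S_t\xi=\xi-\langle\xi,\bar v\rangle(\bar v+zn)$$
be the projection onto $\bar v^\perp$ along the velocity $u$. We will construct $N_1$ so that
$$D^3N_1(\bar x(t))[\bar v,\xi,\xi']=\langle K(t)S_t\xi,S_t\xi'\rangle \tag{3.10}$$
for a symmetric operator $K(t)$ on $\bar v^\perp$ of our choice.

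For a tangent solution on $W$, put $Y=S_t\xi/(\delta p^*)$. Using $\dot z=-2\nu z$ and $\frac{d}{dt}\langle\xi,\bar v\rangle=\nu\langle\xi,\bar v\rangle-2pz\langle\omega,n\rangle$, we obtain from (3.9)
$$\dot Y=-HY+\frac{2p}{\delta p^*}\big(\omega+z^2\langle\omega,n\rangle n\big),\qquad\dot\omega=\frac{\nu-H}{\mu}\,\omega-\frac{\delta p^*}{\mu}KY. \tag{3.11}$$
We use the eigenbasis of $H$ in $\bar v^\perp$ formed by $n$ and the $e_k$ other than $f_j,f_{j+1}$. It contains $m-1$ low modes, including $n$.

Let $\psi\ge0$ be a standard mollifier supported in $[-\delta e^{-La},\delta e^{-La}]$. We take
$$K(t)=\frac{\mu}{\delta p^*}\sum_{i=1}^3\psi(t-t^*-i\delta)\,K_i .$$
The next lemma is a form of dead-beat control.

**LEMMA 3.4.** *There are symmetric operators $K_1,K_2,K_3$ of norm at most $C$, acting only on the low modes and the registers, with the following property. If a solution $(Y,\omega)$ of (3.11) has only low components at time $t^*$, then at time $t^*+4\delta$ its low components have norm at most $Ce^{-La}\|(Y,\omega)(t^*)\|$.*

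*Proof.* Assign two registers $k',k''$ to each low mode $k$, using no register twice. The $K_i$ will be block diagonal with respect to these triples, so it suffices to treat one triple.

First replace $\psi$ by a Dirac mass. At time $t^*+i\delta$ the solution then receives the kick $\omega\mapsto\omega-K_iY$. Between consecutive kicks the modes decouple, and each evolves by a map
$$(Y,\omega)\mapsto(\beta Y+\gamma\omega,\ \tau\omega).$$
Here $\beta,\gamma,\tau\asymp1$, because the eigenvalues involved are at most $1/\delta$ in modulus and $1\le p/p^*\le e$.

Let $\beta_i,\gamma_i,\tau_i$ be the coefficients of mode $k$ between kicks $i$ and $i+1$. Let $\gamma'$ be the coefficient $\gamma$ of $k'$ between the first two kicks, and $\gamma''$ that of $k''$ between the last two. Up to symmetry, the nonzero entries of the $K_i$ are
$$(K_1)_{kk'}=1,\qquad(K_2)_{kk}=\frac{\tau_1}{\gamma_1}+\frac{\beta_2}{\gamma_2},\qquad(K_2)_{kk'}=\frac{\tau_1\beta_1}{\gamma_1\gamma'},$$
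$$(K_2)_{kk''}=1,\qquad(K_3)_{kk''}=\frac{\tau_2\beta_2}{\gamma_2\gamma''}.$$

Denote by $y_1,y_2$ the values of $Y_k$ at the first two kicks. The first kick leaves mode $k$ unchanged and sets $\omega_{k'}=-y_1$. Just before the second kick,
$$Y_{k'}=-\gamma'y_1,\qquad Y_{k''}=0,\qquad\omega_k=\frac{\tau_1}{\gamma_1}(y_2-\beta_1y_1).$$
The second kick therefore sets $\omega_k=-\beta_2y_2/\gamma_2$ and $\omega_{k''}=-y_2$. Just before the third kick,
$$Y_k=0,\qquad\omega_k=-\tau_2\beta_2y_2/\gamma_2,\qquad Y_{k''}=-\gamma''y_2.$$
The third kick sets $\omega_k=0$. Mode $k$ then vanishes and remains zero.

Now restore the mollifier. The $K$-term alone, integrated over one pulse, produces exactly the kick. The other coefficients of (3.11) are at most $C/\delta$, and a pulse lasts at most $2\delta e^{-La}$. By Gronwall's inequality, the solution operator over $W$ changes by at most $Ce^{-La}$. ∎

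It remains to realize (3.10). This is possible because $z\ne0$ on $W$, that is, because the center does not move exactly along the dimer. For $t\in W$, define a cubic form on $\bar v^\perp$ by
$$q_t(y)=-\frac1{2z}\int_0^{\langle y,n\rangle}\langle K(t)(y-sn),\,y-sn\rangle\,ds.$$
Its derivative in the direction $n$ is $-\langle Ky,y\rangle/(2z)$. Put $\Phi_t=q_t\circ S_t$ for $t\in W$, and $\Phi_t=0$ in the rest of the stage. Since $S_t\bar v=-zn$ and $S_tu=0$,
$$D^3\Phi_t[\bar v,\xi,\xi']=\langle KS_t\xi,S_t\xi'\rangle,\qquad D^3\Phi_t[u,\cdot,\cdot]=0. \tag{3.12}$$
Also $\|\partial_t^kD^3\Phi_t\|_*\le e^{C_ka}/r$ for every $k\ge0$.

Let $\chi_0$ be a smooth function equal to $1$ near $0$ and supported in $[-1,1]$. On shell $j$, with $y=x-\bar x(t(x))$ and a width $b_j\in(0,1)$, define
$$N_1(x)=\chi_0\Big(\frac{\|y\|_\theta^2}{b_j^2\|x\|_\theta^2}\Big)\,\Phi_{t(x)}(y).$$
Let $N_1=0$ for $\|x\|_\theta\le r(0)$. On the curve we have $y=0$, and $Dy$ differs from the identity by a map with range in $\mathbb Ru$. By (3.12), $N_1$ and its first two derivatives vanish there, and $D^3N_1(\bar x(t))=D^3\Phi_t$. This gives (3.10).

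On the support of $N_1$ we have $\|y\|_\theta\le b_jr$. So (3.6), (3.8), and the Leibniz rule give
$$\|D^kN_1\|_*\le e^{C_ka}b_j^{3-k}r^{2-k},$$
with $C_k$ independent of $b_j$. Choose $b_j=e^{-(C_2+1)a_j}$. Then $N=N_0+N_1$ satisfies, with new constants,
$$\|D^2N\|_*\le2\rho+C\varepsilon,\qquad\|D^kN\|_*\le e^{C_ka_j}p_j^{2-k}\ \text{ on shell }j\quad(k\ge3). \tag{3.13}$$
By (3.7), all derivatives of order at least two are bounded.

### 3.4. Linear stability.

In stage $j$ we use the norms
$$|(\xi,\omega)|_s^2=p_j^{-2}\|\xi\|_s^2+\|\omega\|_s^2.$$
Let $I_j=\{t\ge0:|t-t_j|\le T_j/8\}$. Since $T_j\le T_{j-1}$, we have $M=0$ and $\bar v=f_j$ on $I_j$. Denote by $U(t,s)$ the solution operator of (3.9).

**LEMMA 3.5.** *One can choose $C_0$, then $L$, and then $\varepsilon$, so that $p_{j+1}\le e^{C_0a}p_j$ and the following statements hold in every stage.*

1. *For $s<t$ in $I_j\cup[t_j,t_{j+1}]$,*
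$$|U(t,s)D|_1\le e^{Ca}\min\big\{|D|_1,\ (t-s)^{-(1+\theta)/2}|D|_{-\theta}\big\}.$$
2. *If $s\in I_j$ and $D$ is tangent at time $s$, then*
$$U(t_{j+1},s)D=\sigma\dot{\bar Z}(t_{j+1})+D',\qquad|\sigma|\le e^{Ca}|D|_1,\qquad|D'|_1\le e^{-C_0a}|D|_1.$$

*Proof.* We first derive bounds in which $C_0$ does not depend on $L$. By (3.6), $p/p_j$ and its inverse are at most $e^{Ca}$, with $C$ independent of $L$. On the first $3m$ modes, all the norms $\|\cdot\|_s$ with $|s|\le1$ are equivalent up to a factor $C\nu^C$. This factor depends on $L$, but it is at most $e^a$ for small $\varepsilon$, and so is $1/\delta$.

*High modes.* By Lemma 3.3, outside $W$ the low modes decouple from the high ones. Each high mode satisfies
$$\dot\xi_k=-\lambda_k\xi_k+2p\omega_k,\qquad\mu\dot\omega_k=-(\lambda_k-h)\omega_k.$$
Since $\lambda_k\ge2h$, its solution operator has norm at most
$$e^{C_0a}e^{-c_\mu\lambda_k(t-s)},\qquad c_\mu=\min\{1,1/(2\mu)\}. \tag{3.14}$$
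For $k>3m$, this remains true inside $W$.

*Low modes outside $W$.* We have $H\ge-C\nu$, $\|H\bar v\|\le C\nu$, and $\|g\|\le Cp$. By Lemma 3.3 and (3.6),
$$\|D^3N_0(\bar x)[\bar v,\xi,\cdot]\|\le C\varepsilon r^{-1}\nu^{3\theta/2}\|\xi\|\le C\nu\,\|\nu\xi/p\|.$$
It follows from (3.9) and $\dot p\ge0$ that $\|\nu\xi/p\|^2+\|\omega\|^2$ grows at rate at most $C\nu$, with $C$ independent of $L$. So the solution operator has norm at most $e^{C_0a}$ in $|\cdot|_1$.

*The window.* On the first $3m$ modes, use the variables $(\xi/(\delta p^*),\omega)$. The norm of the coefficient matrix of (3.9) has integral at most $C$ over $W$. So the solution operator is bounded by $C$ in these variables, and by $e^{C_0a}$ in $|\cdot|_1$.

These bounds prove statement 1. For the smoothing estimate, we use the equivalence of norms on the first $3m$ modes and (3.14) on the others.

To prove statement 2, split $D$ into its high and low parts, and let $|D|_1=1$. The high part evolves for a time at least $3T/8$ before the window. By (3.14), it contributes at most $e^{(3C_0-3c_\mu L/8)a}$ at time $t_{j+1}$.

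The low part is tangent, and at time $t^*$ it is still low and has norm at most $e^{C_0a}$. On $W$ we have $\dot{\bar Z}=(u,0)$, and therefore
$$(\xi,\omega)=\frac{\langle\xi,\bar v\rangle}{p}\dot{\bar Z}+(S_t\xi,\omega).$$
At the end of the window, the first term defines $\sigma$, and $|\sigma|\le e^{Ca}$. By Lemma 3.4, after enlarging $C_0$, the second term has a low part of norm at most $e^{(2C_0-L)a}$. Its high part has norm at most $e^{2C_0a}$. The time remaining in the stage is at least $T/4$, so (3.14) applies again. Altogether,
$$|D'|_1\le3e^{(3C_0-c_\mu L/4)a}.$$
It suffices to take $L\ge(16C_0+8)/c_\mu$. ∎

### 3.5. Nonlinear stability.

We now fix $L$ and $\varepsilon$. Let $Z=(x,v)$ solve the SDD, with any $\alpha$ and $l$ as in Theorem 3.1.

**LEMMA 3.6.** *For large $p_0$, the following holds for every $j$. Suppose that at some time $\hat t_j$,*
$$|Z(\hat t_j)-\bar Z(s_j)|_1\le p_j^{-1/2}\quad\text{for some }s_j\in I_j. \tag{3.15}$$
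*Then $Z$ exists up to $\hat t_{j+1}=\hat t_j+t_{j+1}-s_j$. The difference $D(t)=Z(t-s_j+\hat t_j)-\bar Z(t)$ satisfies $|D|_1\le e^{Ca}p_j^{-1/2}$ on $[s_j,t_{j+1}]$, and (3.15) holds with $j$ replaced by $j+1$.*

*Proof.* By (3.7), we may assume that $p_j$ exceeds each of the finitely many quantities $e^{Ca_j}$ that occur below.

Consider a time interval on which $|D|_1\le p_j^{-1/4}$. There $\|v\|_1\le C\nu^{1/2}$ and $\|\nabla E(x)\|_{-1}\le e^{Ca}p_j$. The whole dimer lies within distance $r(t)/2$ of $\bar x(t)$ in $\mathcal H^\theta$. This ball meets no shells other than $j-1$, $j$, and $j+1$. So (3.13) gives $\|D^kN\|_*\le e^{Ca}p_j^{2-k}$ on it for $k=3,4$. In particular,
$$\|N_\alpha-\nabla N(x)\|_{-\theta}\le Cl_0\|v\|_\theta,\qquad\|G-D^2N(x)v\|_{-\theta}\le e^{Ca}p_j^{-1}l_0\|v\|_\theta^2.$$
Thus the vector fields of the SDD and the GAD differ by at most $e^{Ca}/p_j$ in $|\cdot|_{-\theta}$.

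Apart from the linear term $-(Ax,Av/\mu)$, the vector field of the GAD is
$$\Big(-\nabla N(x)+2\langle\nabla E(x),v\rangle v,\ \ \mu^{-1}\big(-D^2N(x)v+\langle D^2E(x)v,v\rangle v\big)\Big).$$
By the bounds just given, its second derivative from $|\cdot|_1$ to $|\cdot|_{-\theta}$ is at most $e^{Ca}$. Hence $D$ solves (3.9) with a forcing term whose $|\cdot|_{-\theta}$ norm is at most $e^{Ca}(|D|_1^2+p_j^{-1})$.

Since $(1+\theta)/2<1$, Duhamel's formula and Lemma 3.5 give
$$|D(t)-U(t,s_j)D(s_j)|_1\le e^{Ca}\Big(\sup_{[s_j,t]}|D|_1^2+p_j^{-1}\Big). \tag{3.16}$$
It follows that $|D|_1\le e^{Ca}p_j^{-1/2}<p_j^{-1/4}$. By continuity and the local theory, the solution exists and obeys this bound on all of $[s_j,t_{j+1}]$. The right-hand side of (3.16) is then at most $e^{Ca}/p_j$.

Both $v$ and $\bar v$ are unit vectors, so $\langle v-\bar v,\bar v\rangle=-\frac12\|v-\bar v\|^2$. Thus $D(s_j)$ is within $e^{Ca}/p_j$ of a tangent vector. By Lemma 3.5,
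$$|D(t_{j+1})-\sigma\dot{\bar Z}(t_{j+1})|_1\le e^{-C_0a}p_j^{-1/2}+e^{Ca}p_j^{-1},\qquad|\sigma|\le e^{Ca}p_j^{-1/2}.$$
Set $s_{j+1}=t_{j+1}+\sigma$, which lies in $I_{j+1}$. Since $|\ddot{\bar Z}|_1\le e^{Ca}$ on $I_{j+1}$, Taylor's formula gives
$$|Z(\hat t_{j+1})-\bar Z(s_{j+1})|_1\le e^{-C_0a}p_j^{-1/2}+e^{Ca}p_j^{-1}\le e^{-C_0a/2}p_j^{-1/2}\le p_{j+1}^{-1/2}.$$
The norm of stage $j+1$ is no larger than that of stage $j$, so the proof is complete. ∎

*Proof of Theorem 3.1.* Let $\mathcal U$ be the set of $Z_0\in\mathcal H\times\mathcal S$ with $|Z_0-\bar Z(0)|_1<p_0^{-1/2}$, in the norm of stage $0$. Lemma 3.6 applies successively to all $j$, starting from $\hat t_0=s_0=0$.

On $[\hat t_j,\hat t_{j+1}]$, the orientation is within $e^{Ca_j}p_j^{-1/2}$ in $\mathcal H$ of a unit vector in $\operatorname{span}\{f_j,f_{j+1}\}$. Hence $\|v\|_1^2\asymp\nu_j$ there, $T_{\max}=\lim\hat t_j$, and $v\rightharpoonup0$. Likewise $\|x\|_1\to\infty$.

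With constants that may now depend on $\varepsilon$, (3.2) gives
$$\hat t_{j+1}-\hat t_j\asymp T_j\asymp d_j\nu_j^{-2\theta}\asymp\int_{\nu_j}^{\nu_{j+1}}s^{-2\theta}\,ds.$$
Sum over the past stages if $\theta\le1/2$, and over the future stages if $\theta>1/2$. This yields statements 1–3.

For (a), take $\rho=\eta/4$ and $\nu_0$ large, then $\varepsilon$ small and $p_0$ large, and use (3.13).

For (b), take $\nu_0=\lambda_1$ and $f_0=e_1$. The function $N$ vanishes for $\|x\|_\theta\le2r(0)$. While the dimer stays in this ball, (2.2) does not depend on $\alpha$ or $l$. The solution starting at $(x_0,e_1)$ is then
$$v=e_1,\qquad x(t)=e^{\lambda_1t}\langle x_0,e_1\rangle e_1+e^{-tA}\mathcal P_{e_1}x_0.$$
At the time when $\langle x,e_1\rangle=p_0/\lambda_1$, we have $|Z-\bar Z(0)|_1\le1/p_0$, so the solution lies in $\mathcal U$. For large $p_0$, the dimer has stayed strictly inside the ball up to that time. By continuous dependence, the same is true for nearby initial data, and we add these data to $\mathcal U$. ∎

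## 4. Applications.

Theorems 2.2 and 3.1 together characterize global existence.

**COROLLARY 4.1.** *Assume (3.1), and fix $\theta\in[0,1)$, $\alpha$, $\mu_1$, $\mu_2$, and the length law. The SDD exists for all time, for every energy of order $\theta$ and all initial data, if and only if $\theta\le1/2$ or $\rho_\theta=\infty$.*

In the remaining case, the energy of Theorem 3.1 has globally Lipschitz gradient and Hessian, and its gradient flow exists for all time. Yet $J(T_{\max})=\infty$ for all data in $\mathcal U$. So the SDD is not well-posed in $L^2(0,T;\mathcal H)\cap H^1(0,T;\mathcal H^*)$ for large $T$.

### 4.1. Phase field and thin film energies.

Consider periodic functions on a box, and let $f$ be a potential with bounded second derivative.

- The Allen–Cahn energy $\int\frac12|\nabla\phi|^2+f(\phi)$ with $\mathcal L=L^2$ has order $0$.
- The same energy on functions of mean zero, with $\mathcal L=H^{-1}$, is the Cahn–Hilliard setting. Here $\mathcal H^{1/2}=L^2$, so the order is $1/2$.
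- The thin film energy $\int\frac12|\Delta\phi|^2-\frac12\log(1+|\nabla\phi|^2)$ with $\mathcal L=L^2$ has $\mathcal H^{1/2}=H^1$, and so also has order $1/2$.

By Theorem 2.2, the SDD exists globally in all three cases.

### 4.2. Perturbations of a quadratic saddle.

The nucleation example of [14] uses the operator $-\gamma_x\partial_x^2-\gamma_y\partial_y^2$ on a periodic square. Let $A$ be this operator plus a constant. Then (3.1) holds. The modes depending on one variable already show that the gaps are $O(\lambda_k^{1/2})$, so $\rho_\theta=0$ for every $\theta>1/2$. A suitable constant gives $\lambda_1<0<\lambda_2$.

**COROLLARY 4.2.** *Assume (3.1), $\theta>1/2$, $\rho_\theta=0$, and $\lambda_1<0<\lambda_2$. The energy in Theorem 3.1 can be chosen so that its Hessian is nondegenerate of index $1$ at every point and $0$ is its only critical point.*

*Proof.* Use Theorem 3.1(a) with $\eta$ small. The map $x\mapsto-A^{-1}\nabla N(x)$ is then a contraction of $\mathcal H^\theta$ with fixed point $0$. Also, $A+sD^2N(x):\mathcal H\to\mathcal H^*$ is invertible for all $s\in[0,1]$, so its index equals that of $A$. ∎

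If the constant is chosen instead so that $\lambda_1>0$, then Theorem 3.1(b) applies. The origin is a nondegenerate local minimum, and the orientation $v_0=e_1$ is exactly its softest mode. Every search started with this orientation from the half-ball $\|x_0\|_1\le1$, $\langle x_0,e_1\rangle>0$ blows up when $\theta>1/2$.

### 4.3. The role of the rotation speed.

Near a saddle, a suitable finite rotation speed gives the same optimal error reduction rate as rotating to convergence [14]. Far from a saddle, the two procedures can behave very differently. If $v$ is a lowest unit eigenvector of the Hessian at any point $x$, then
$$\langle Av,v\rangle-\kappa\|v\|_\theta^2\le\lambda_1+\kappa\|e_1\|_\theta^2,$$
so $\|v\|_1$ is bounded independently of $x$. Exact rotation therefore excludes the escape of the orientation. Theorem 3.1 shows that no fixed positive value of $\mu_2$ excludes it for all energies.

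## 5. Conclusion.

We have determined when the SDD exists globally for all energies of a given order $\theta<1$, under a Weyl-type bound on the eigenvalues. In the absence of large spectral gaps, the threshold is $\theta=1/2$. At and below the threshold, the orientation can still drift to infinite frequency, at the rates given in Theorem 3.1. Above it, the orientation can get there in finite time, and this behavior is stable under changes of the initial data, the rotating center, and the shrinking law.

Several questions remain open. Our energies are nonlocal and are built for a given ratio $\mu_2/\mu_1$; we have not shown blow-up for any particular physical model with $\theta>1/2$. In our examples the center escapes together with the orientation, and we do not know whether a stable blow-up can occur with a bounded center. It would also be useful to know how much of this behavior survives in the semi-implicit schemes used in practice.
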